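# Minimax Regret of Green Task Offloading: How Energy Slack and Overspending Set the Cost of Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—The LAGO algorithm of Gao, Huang and Shao offloads tasks to fog nodes of unknown speed under energy budgets. The learning term of its regret bound ignores how tight the budgets are, and it depends on task sizes only through their maximum. We determine how far this term can be improved. We consider one task per slot, $N\ge3$ fog nodes, and i.i.d. system states of known law in which node accessibility is independent of task size. For every size distribution with finite mean, horizon $T\ge N$, energy slack and permitted overspending, we find the worst-case minimax regret up to universal constants. For Pareto sizes of index $\alpha\in(1,2)$, it is of order $(N/T)^{\alpha/(\alpha+2)}$ when energy is plentiful and $(N/T)^{1-1/\alpha}$ when energy is scarce, and we give the whole transition. LAGO can suffer the slower rate, up to a logarithmic factor, even when energy is free. Using the smallest tasks as probes brings its learning term within a factor $O(\log^{3/2}T)$ of the optimum, provided that sizes have finite variance and the slack covers the probes.**

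## I. Introduction

An IoT device that offloads tasks to fog nodes must learn which nodes are fast while keeping every node within its energy budget. Gao, Huang and Shao [1] address this problem with LAGO, which combines virtual queues with confidence bounds. With one task per slot and task sizes at most $s_{\max}$, their regret bound is the sum of a control term $B/V$ and a learning term of order $s_{\max}\sqrt{N\log T/T}$.

In their model, a completed task reveals one sample of its node's speed, *whatever the size of the task*. Small tasks therefore buy the same information as large ones, with less latency and less energy. Finding the optimal regret then raises three difficulties. The *first* is that small tasks may be best processed locally, so offloading them has a cost even after learning. The *second* is that the energy they consume must be saved elsewhere, which is expensive under tight budgets. The *third* is that sizes may span many scales, and the scales share information.

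Existing results follow two lines. One line [1]–[5] develops Lyapunov control and combines it with bandit learning. Its regret bounds are stated for bounded per-slot quantities. The other line studies bandits without budgets. Opportunistic bandits [6], [7] introduced the idea of exploring when the load is low, with gap-dependent guarantees. Cross-learning bandits [8], [9] cover our type of feedback and give time-average regret $\tilde O(\sqrt{N/T})$ for bounded losses. Heavy-tailed bandits [10] have rate $(N/T)^{1-1/\alpha}$, up to logarithms, under an $\alpha$-th moment bound. To our knowledge, neither line identifies how task sizes and budgets jointly determine the regret.

Our contributions, under the model of Section II, are as follows.

- **Lower Bound:** We bound the regret of every policy from below by an explicit function $\Phi$ of the size distribution, $N$, $T$, the energy slack and the permitted overspending.
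- **Matching Upper Bound:** We show that regret $O(\Phi)$ is attainable, with no logarithmic loss, when the law of the system state is known. The policy is obtained by minimax duality, and we do not claim that it is efficient.
- **Consequences for LAGO:** We show that LAGO can be polynomially suboptimal. We also give a simple modification whose learning term is $O(\Phi\log^{3/2}T)$ when sizes have finite variance and the slack covers the probes.

Sections II and III give the model and the problem. Section IV describes the policies, and Section V states the theorems. Section VI treats Pareto sizes, and Section VII concludes. The theorems are proved in the appendices.

## II. System Model

### A. Basic Model

We use the model of [1] with one task per slot. As in the regret analysis there, we do not truncate latencies at a deadline. Node $0$ is the user node, and nodes $1,\dots,N$ are fog nodes.

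In slot $t$, the user observes the *system state*. It consists of a task with $L(t)>0$ bits and $W(t)>0$ cycles, an accessible set $\mathcal N(t)\ni0$, and energy prices $\eta_n(t),\kappa_n(t)$. The user then picks a node $I(t)\in\mathcal N(t)$.

States are i.i.d. over slots. The *size* $S(t)\triangleq L(t)+W(t)$ has distribution $\mathcal D$ with finite mean $\bar s$. We assume that $\mathcal N(t)$ is independent of $S(t)$. Any other dependence within a state is allowed.

### B. Optimization Objectives

**Task Latency:** Node $n$ has a unit transmission latency and a unit processing latency, with unknown means $\theta_n=(\rho_n,\phi_n)$ and $\rho_0=0$. These pairs are i.i.d. over slots and independent of the states. Units are chosen so that they lie in $[0,1]^2$. The task has mean latency $\rho_nL(t)+\phi_nW(t)\le S(t)$ at node $n$. The user observes both unit latencies of the chosen node, as in [1, (21)–(22)].

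**Energy Consumption:** Local processing costs node $0$ the energy $\kappa_0(t)W(t)$. Offloading to node $n$ costs node $0$ the energy $\eta_n(t)L(t)$ and costs node $n$ the energy $\kappa_n(t)W(t)$. We scale all prices into $[0,1]$, so a task consumes at most $S(t)$ in total. Node $n$ consumes $E_n(t)$ in slot $t$ and has budget $b_n$.

## III. Problem Formulation

An *environment* consists of the state law and the budgets. A *rule* is a randomized map from states to accessible nodes. It is *feasible* if its mean consumption at each node $n$ is at most $b_n$. The environment has *slack* $\epsilon>0$ if some rule $\pi^\epsilon$ has mean consumption at most $b_n-\epsilon$ at every node.

Let $D^*$ be the infimum of the mean latency over feasible rules. This is the comparator in [1, Appendix B]. With $D(t)$ the latency in slot $t$, the regret is
$$R(T)\triangleq\frac1T\sum_{t=0}^{T-1}\mathbb E[D(t)]-D^*.$$
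A policy has *overspending* $\zeta\ge0$ if, under all latency laws,
$$\frac1T\sum_{t=0}^{T-1}\mathbb E[E_n(t)]\le b_n+\zeta\quad\text{for all }n.\tag{1}$$
We study
$$R^*\triangleq\sup_{\text{environments}}\ \inf_{\text{policies}}\ \sup_{\text{latency laws}}R(T).$$
Here the environments have size distribution $\mathcal D$ and slack $\epsilon$. The policies satisfy (1) and may depend on the environment.

To state the answer, give each task a *rank* $U$, uniform on $(0,1)$, such that $S$ is a nonincreasing function of $U$. Ties are broken at random. The workloads of the smallest and the largest $2^{-j}$ fractions of the tasks are
$$s_j^-\triangleq\mathbb E[S;\,U>1-2^{-j}],\qquad s_j^+\triangleq\mathbb E[S;\,U\le2^{-j}].$$
Put $\tau\triangleq N/T$, $K\triangleq\lfloor\log_2(T/N)\rfloor$ and $a_j\triangleq2^j(s_j^+)^2$. Let $\Gamma_k$ be the sum of the $N$ largest of $a_0,\dots,a_k$, or of all of them if $k<N$. Define
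$$f(k)\triangleq s_k^-+\frac{\bar s}{\epsilon}\,[s_k^--\zeta]^+,\qquad g(k)\triangleq\sqrt{\tau\,\Gamma_k}.$$
For $T\ge N$ we have $f(0)\ge\bar s\ge g(0)$, so we may define
$$k^*\triangleq\max\{k\le K:\ f(k)\ge g(k)\},\qquad\Phi\triangleq g(k^*).\tag{2}$$

We also write $M_j\triangleq2^js_j^+$ for the mean size of the largest $2^{-j}$ fraction, so that $M_j^2=2^ja_j$. The definitions give
$$s_{j+1}^-\le s_j^-/2,\qquad\bar s\le M_j\le M_{j+1}\le2M_j,\qquad g(j)\le g(j+1)\le\sqrt3\,g(j).\tag{3}$$
The last inequality uses $a_{j+1}\le2a_j$.

## IV. Algorithm Design

### A. Probing with Small Tasks

Both of our policies distinguish two cases.

- If $k^*<K$, set $k=k^*+1$ and $\delta=[s_k^--\zeta]^+/\epsilon$. Tasks with $U>1-2^{-k}$ are *probes*.
- If $k^*=K$, set $k=K$ and $\delta=0$. There are no probes.

In the first case, (2) and (3) give
$$s_k^-+\delta\bar s=f(k)<g(k)\le\sqrt3\,\Phi.\tag{4}$$
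In the second case, $g(k)=\Phi$ and $2^{-K}<2\tau$, so
$$s_K^+=\sqrt{2^{-K}a_K}\le\sqrt2\,\Phi.\tag{5}$$

### B. Probing on Behalf of Large Tasks

Suppose $\delta\le1/2$. We turn any feasible rule $\pi$ into a rule $\pi^+$ as follows.

1. With probability $\delta$, follow $\pi^\epsilon$.
2. Otherwise, if the task is not a probe, follow $\pi$.
3. Otherwise, draw a fictitious state from the state law conditioned on $U\le2^{-k}$ and on the current accessible set, reweighted in proportion to $S$. Send the probe to the node that $\pi$ picks in the fictitious state.

The minimax policy plays such a rule in every slot. Appendix B explains how $\pi$ is chosen.

### C. LAGO with Probes

Let $h_n(t)$ be the number of samples of node $n$ before slot $t$. LAGO estimates each unit latency by $[\text{empirical mean}-\sqrt{3\log t/(2h_n(t))}]^+$, or by $0$ if $h_n(t)=0$. The subtracted term is the *padding*. LAGO then picks the accessible node that minimizes $V$ times the estimated latency plus the queue-weighted energy $\sum_nQ_n(t)E_n(t)$.

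*LAGO with probes* does the same, except that it sends each probe to the accessible node with the fewest samples. All queues start at zero and are updated in every slot by
$$Q_n(t+1)=[Q_n(t)-b_n-\zeta]^++E_n(t).$$
This policy needs the size threshold that defines probes, but no other knowledge of the state law.

## V. Theoretical Analysis

Throughout, $N\ge3$, $T\ge N$, $\epsilon>0$ and $\zeta\ge0$. The letters $c$ and $C$ denote positive universal constants.

### A. Minimax Regret

**Theorem 1:** For every $\mathcal D$, we have $R^*\ge c\,\Phi$. The bound holds in an environment with constant energy prices in which every node is always accessible.

**Theorem 2:** For every $\mathcal D$, we have $R^*\le C\,\Phi$. The policy satisfies $\mathbb E[E_n(t)]\le b_n+\zeta$ in every slot.

The proofs are in Appendices A and B.

*Remark 1:* The quantity $f(k)$ is the price of probing with the smallest $2^{-k}$ fraction of the tasks. Its first term bounds their latency. Its second term is the latency paid to save the energy they use beyond $\zeta$. The quantity $g(k)$ is the learning regret that remains. At most $N$ size scales enter $g(k)$, and in the lower bound each scale is given its own nodes.

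*Remark 2:* If $S\le s_{\max}$, then $a_j\le\min\{2^j\bar s^2,2^{-j}s_{\max}^2\}$, so $\Phi\le2\sqrt{\bar s\,s_{\max}\tau}$. Up to constants, this improves the learning term of [1] by a factor of at least $\sqrt{(s_{\max}/\bar s)\log T}$.

### B. Regret of LAGO

**Theorem 3:** Consider LAGO with any nonnegative padding that is below $1/8$ at nodes with at least $h_0$ samples. For every $\mathcal D$ and every integer $k\ge0$ with $2^k\le T/(Nh_0)$, there are latency laws and an environment with zero energy prices in which
$$R(T)\ge\sqrt{\tau a_k}/640\quad\text{for every }V>0.$$

**Theorem 4:** Suppose that $\mathbb E[S^2]<\infty$ and $\delta\le1/2$. Let $B\triangleq\frac12\big(\mathbb E[S^2]+\sum_n(b_n+\zeta)^2\big)$. For every $V>0$, LAGO with probes satisfies
$$R(T)\le\frac BV+C\,\Phi\log^{3/2}T,\qquad\frac1T\sum_{t<T}\sum_n\mathbb E[Q_n(t)]\le\frac{2(B+V\bar s)}{\epsilon}.$$
Its long-run mean consumption at node $n$ is at most $b_n+\zeta$.

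The proofs are in Appendices C and D.

*Remark 3:* Theorem 3 covers LAGO with $h_0=\lfloor96\log T\rfloor+1$, and the no-padding variant of [1] with $h_0=1$. These policies stop offloading small tasks once that is clearly slower, although those tasks are the cheapest source of information. A related failure of optimism in linear bandits appears in [15].

*Remark 4:* Like the guarantee in [1], the energy guarantee in Theorem 4 is a long-run one. Over $T$ slots, (1) holds with an additional term $\mathbb E[Q_n(T)]/T$.

## VI. Case Study: Pareto Task Sizes

Let $\Pr\{S>s\}=s^{-\alpha}$ for $s\ge1$, where $\alpha>1$. The results below are unchanged if sizes are capped at any $s_{\max}\ge T$, which makes them bounded as in [1]. Constants in this section depend only on $\alpha$.

**Corollary 1:** If $\alpha>2$, then $R^*\asymp\sqrt\tau$. If $\alpha=2$, then $R^*\asymp\sqrt{\tau\min\{N,\log(e/\tau)\}}$. If $1<\alpha<2$, then
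$$R^*\asymp\tau^{\frac{\alpha}{2+\alpha}}+\min\Big\{\tau^{1-\frac1\alpha},\ \ \epsilon^{-\frac{2-\alpha}{2+\alpha}}\,\tau^{\frac{\alpha}{2+\alpha}},\ \ \zeta^{-\frac{2-\alpha}{2\alpha}}\sqrt\tau\Big\}.\tag{6}$$

*Proof:* For $j\le K$ we have $s_j^-\asymp2^{-j}$ and $a_j\asymp2^{j(2/\alpha-1)}$. If $\alpha>2$, then $\Gamma_k\asymp1$. If $\alpha=2$, then $\Gamma_k\asymp\min\{N,k+1\}$, and $f(k)\ge2^{-k}$ gives $k^*+1\asymp\log(e/\tau)$.

If $\alpha<2$, put $u=2^{-k}$ and $\beta=\alpha/(2+\alpha)$. Then $g(k)\asymp\sqrt\tau\,u^{1/2-1/\alpha}$. Up to constant factors in $u$, the inequality $f(k)\ge g(k)$ holds exactly when $u\ge\tau^\beta$ or $u\ge\max\{\zeta,(\epsilon^2\tau)^\beta\}$. Hence
$$2^{-k^*}\asymp\min\big\{\tau^\beta,\ \max\{\tau,\zeta,(\epsilon^2\tau)^\beta\}\big\}.$$
Substituting this into $g$ gives (6). ∎

For example, take $\alpha=1.2$ and $\zeta=0$. The minimax regret is of order $\tau^{3/8}$ under constant slack. It grows as $\epsilon^{-1/4}$ when the slack shrinks, until it reaches $\tau^{1/6}$. By Theorem 3, LAGO can incur regret of order $\tau^{1/6}(\log T)^{-1/3}$ for large $T$ even when energy is free. At $\alpha=2$, a factor $\sqrt{\log(T/N)}$ is unavoidable when $N\ge\log T$, but it disappears for fixed $N$.

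## VII. Conclusion

For one task per slot, we determined up to universal constants the minimax regret of energy-constrained offloading as a function of the size distribution, the slack and the overspending. When sizes are heavy-tailed, the tightness of the budgets changes the exponent of the learning regret. We have not treated several tasks per slot or an unknown size distribution. We also do not know an efficient policy that attains $O(\Phi)$.

## Appendix A: Proof of Theorem 1

### A. A Testing Lemma

We use the change-of-measure argument of [11], weighted by computation demand.

**Lemma 1:** Let $\mathcal G$ be a set of at least two fog nodes, and let $\mathcal K$ be a class of tasks with $w\triangleq\mathbb E[W;\mathcal K]>0$. Under $P_\emptyset$, let each node of $\mathcal G$ have a deterministic unit transmission latency, and a unit processing latency in $\{1/4,3/4\}$ with mean $\phi\in[3/8,1/2]$. Obtain $P_n$ by lowering that mean at node $n\in\mathcal G$ by $\Delta\le1/64$. Suppose a policy sends at most $|\mathcal G|/(150\Delta^2)$ tasks to $\mathcal G$ in expectation under $P_\emptyset$. Then
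$$\frac1{|\mathcal G|}\sum_{n\in\mathcal G}\frac1T\sum_{t<T}\mathbb E_n\big[W(t);\ \text{task }t\in\mathcal K,\ I(t)\ne n\big]\ge\frac w5.$$

*Proof:* Let $\mathcal H_t$ be the history before slot $t$, and put
$$Y_n\triangleq\frac1{Tw}\sum_{t<T}\mathbb E\big[W(t)\mathbb 1\{\text{task }t\in\mathcal K,\ I(t)=n\}\,\big|\,\mathcal H_t\big].$$
Each $Y_n$ is the same function of the history under all the measures. Also, $Y_n\ge0$ and $\sum_nY_n\le1$.

Under $P_n$, the value $3/4$ has probability $q\in[7/32,1/2]$ at node $n$. One sample of that node therefore has Kullback–Leibler divergence at most $(2\Delta)^2/(q(1-q))\le24\Delta^2$. The chain rule and Pinsker's inequality give
$$\mathbb E_nY_n\le\mathbb E_\emptyset Y_n+\sqrt{12\Delta^2\,\mathbb E_\emptyset h_n(T)}.$$
By Jensen's inequality, the average over $n$ is at most $1/2+\sqrt{12/150}<4/5$. ∎

### B. Choice of Size Scales

Fix any $k\le K$ and write $\Gamma=\Gamma_k$. Start with the indices of the $\lceil N/8\rceil$ largest of $a_0,\dots,a_k$, or all indices if there are fewer. Their $a_j$ sum to at least $\Gamma/8$. We thin this set twice.

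First, group the indices by $\lfloor\log_4M_j\rfloor$ and keep the smallest index of each group. Since $a_j=2^{-j}M_j^2$, that index carries at least $1/32$ of its group's sum. Then keep only the even groups or only the odd groups, whichever gives the larger sum.

Second, repeat this with $\lfloor\log_4s_j^+\rfloor$, keeping the largest index of each group and using $a_j=2^j(s_j^+)^2$. The remaining set $\mathcal J$ satisfies
$$\sum_{j\in\mathcal J}a_j\ge2^{-15}\Gamma,\qquad M_j\ge4M_i\ \text{ and }\ s_j^+\le s_i^+/4\quad\text{for }i<j\text{ in }\mathcal J.\tag{7}$$

Give each $j\in\mathcal J$ its own set $\mathcal G_j$ of fog nodes, with
$$|\mathcal G_j|=\max\{2,\lfloor Na_j/(4\Gamma)\rfloor\}\ge Na_j/(8\Gamma).$$
This uses two nodes if $N\le8$, and at most $N/2+2$ nodes otherwise. At least one fog node is left over. We call the leftover nodes *spare*.

### C. The Hard Environment

Define
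$$\lambda\triangleq\frac{g(k)}{s_k^-},\quad m\triangleq2^ks_k^-,\quad\mu\triangleq\frac1{16}\sqrt{\frac\tau\Gamma},\quad\sigma_j\triangleq\frac{\mu M_j^2}{m},\quad\Delta_j\triangleq\frac{\mu M_j}{4}.$$
We have $m\le\bar s\le M_j$. Since $2^j\le2^k\le1/\tau$ and $a_j\le\Gamma$, we also have $\mu M_j\le1/16$ and $\sigma_j\le\lambda/16$.

**Tasks.** Toss a fair coin for each task. The task has *class* $j\in\mathcal J$ if the coin shows heads, $2^{-j'}<U\le2^{-j}$, and $S\ge M_j/4$. Here $j'$ is the next index of $\mathcal J$, and $2^{-j'}=0$ for the last index. Class-$j$ tasks have $L/W=m/M_j\le1$. All other tasks are *data-heavy* and have $L/W=8$.

Among tasks with $U\le2^{-j}$, the conditions $U>2^{-j'}$ and $S\ge M_j/4$ each remove workload at most $s_j^+/4$. The coin halves the rest, and $W\ge S/2$ on class $j$. Hence
$$\Pr\{\text{class }j\}\le2^{-j},\qquad W\ge M_j/8\text{ on class }j,\qquad\mathbb E[W;\text{class }j]\ge s_j^+/8.\tag{8}$$

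**Latencies.** Node $0$ has unit processing latency $1$. Both unit latencies of a spare node equal $1$. For each $j$, let $\omega_j\in\mathcal G_j\cup\{\emptyset\}$ be an unknown parameter. The unit processing latency of $n\in\mathcal G_j$ lies in $\{1/4,3/4\}$ and has mean
$$\phi_n=\tfrac12-2\mu M_j-\Delta_j\mathbb 1\{n=\omega_j\}.$$

**Transmission and energy.** Unit transmission latencies are deterministic. There are two versions.

- If $\lambda\le1$, set $\rho_n=1/4+\sigma_j$ on $\mathcal G_j$. All energy prices are zero and all budgets equal $\epsilon$.
- If $\lambda>1$, set $\rho_n=1/4$ and $\eta_n=\sigma_j/\lambda$ on $\mathcal G_j$, and set $\kappa_0=1/\lambda$. All other prices are zero.

Let $\pi^\circ$ process data-heavy tasks locally and send class $j$ to $\omega_j$, or to any node of $\mathcal G_j$ if $\omega_j=\emptyset$. In the second version, set every budget equal to the mean consumption of $\pi^\circ$ at node $0$, which does not depend on $\omega$.

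In that version the budget is at least $\bar s/(18\lambda)$, because data-heavy tasks carry workload at least $\bar s/2$ and have $W=S/9$. Sending every task to a spare node uses no energy. The second version therefore has slack $\bar s/(18\lambda)$.

### D. Lower Bound on the Priced Regret

The *priced cost* of an assignment is its mean latency plus $\lambda$ times its energy at node $0$. Its *loss* is its priced cost minus that of the assignment made by $\pi^\circ$.

In both versions, a class-$i$ task at a node of $\mathcal G_j$ other than $\omega_j$ has priced cost
$$W\Big(\frac12+\frac{m}{4M_i}-\mu M_i+\frac{\mu(M_j-M_i)^2}{M_i}\Big).$$
At $\omega_j$ the cost is lower by $W\Delta_j$. For $j\ne i$, (7) gives
$$\frac{\mu(M_j-M_i)^2}{M_i}-\Delta_j\ge\frac5{16}\cdot\frac{\mu\max\{M_i,M_j\}^2}{M_i}.$$
A class task costs at most $3W/4$ in its own group, and at least $W$ locally or at a spare node. A data-heavy task costs at most $2W$ locally, $9W$ at a spare node, and at least $2W+\sigma_jL$ in $\mathcal G_j$. Thus all losses are nonnegative, and by (8):

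- (a) A class-$j$ task not sent to $\omega_j$ loses at least $\Delta_jW$, if $\omega_j\ne\emptyset$.
- (b) A task of another class sent to $\mathcal G_j$ loses at least $\mu M_j^2/32$.
- (c) A data-heavy task sent to $\mathcal G_j$ loses at least $8\sigma_jS/9$.

Let $X_j(\omega)$ be the expected time-average loss on tasks that have class $j$ or are sent to $\mathcal G_j$. Fix all coordinates of $\omega$ except $\omega_j$. Consider the policy under $\omega_j=\emptyset$, with all counts taken in expectation.

*Case 1: at least $2^{-j}T$ tasks of other classes go to $\mathcal G_j$.* By (b), $X_j\ge\mu a_j/32$ under $\omega_j=\emptyset$.

*Case 2: at least $2^{-j}T$ data-heavy tasks go to $\mathcal G_j$.* For a given expected count, the smallest tasks have the least expected total size. These tasks therefore have expected total size at least $Ts_j^-$, which is at least $T2^{-j}m$ by (3). By (c), $X_j\ge8\mu a_j/9$ under $\omega_j=\emptyset$.

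*Case 3: neither holds.* Then at most $3\cdot2^{-j}T$ tasks go to $\mathcal G_j$. Lemma 1 applies, because
$$450\,\Delta_j^2\,2^{-j}T=\frac{450}{4096}\cdot\frac{Na_j}{\Gamma}\le|\mathcal G_j|.$$
By (a) and (8), the average of $X_j$ over $\omega_j\in\mathcal G_j$ is at least $\Delta_js_j^+/40=\mu a_j/160$.

Now draw the $\omega_j$ independently, each equal to $\emptyset$ with probability $1/2$ and otherwise uniform on $\mathcal G_j$. In every case, the mean of $X_j$ is at least $\mu a_j/320$. Each task contributes to at most two of the $X_j$. By (7), some $\omega$ has total expected time-average loss at least $c_0g(k)$, for a universal $c_0>0$.

The rule $\pi^\circ$ is feasible, and in the second version it uses exactly the budget $b_0$. For this $\omega$, every policy satisfying (1) therefore has
$$R(T)\ge\begin{cases}c_0g(k)&\text{if }\lambda\le1,\\ c_0g(k)-\lambda\zeta&\text{if }\lambda>1.\end{cases}\tag{9}$$

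### E. Choice of $k$

Write $\lambda_k=g(k)/s_k^-$. Then $\lambda_0=\sqrt\tau\le1$, and $\lambda_{k+1}\ge2\lambda_k$ by (3). Fix a universal integer $k_0$ with $2^{-k_0}\le\min\{c_0/2,1/36\}$, and take $k=\max\{0,k^*-k_0\}$. By (3), $g(k)\ge3^{-k_0/2}\Phi$. If $\lambda_k\le1$, then (9) proves the theorem.

Otherwise $k>0$, so $k=k^*-k_0$ and $\lambda_{k^*}\ge2^{k_0}\lambda_k>2$. Thus $s_{k^*}^-<g(k^*)/2$, and $f(k^*)\ge g(k^*)$ forces
$$\frac{\bar s}{\epsilon}\,[s_{k^*}^--\zeta]^+\ge\frac{g(k^*)}2.$$
This has two consequences. First, $\bar s/\epsilon\ge\lambda_{k^*}/2\ge18\lambda_k$, so the environment has slack $\epsilon$. Second, $\zeta<s_{k^*}^-\le2^{-k_0}s_k^-$, so $\lambda_k\zeta\le c_0g(k)/2$. By (9), $R(T)\ge c_0g(k)/2$. ∎

## Appendix B: Proof of Theorem 2

### A. A Learning Lemma

**Lemma 2:** Let each action $\pi$ in a set $\Pi$ have a probability vector $p(\pi)$ on the $N+1$ nodes and vectors $w_n(\pi)\in\mathbb R_+^2$ such that
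$$\sum_n\|w_n(\pi)\|_1^2/p_n(\pi)\le G,\tag{10}$$
where $0/0=0$. Playing $\pi$ costs $\sum_n\langle w_n(\pi),\theta_n\rangle$. It reveals a node $n\sim p(\pi)$ and a fresh sample in $[0,1]^2$ from that node's law, which has mean $\theta_n$. Then some strategy has expected total regret at most $C\sqrt{(N+1)GT}$ over $T$ slots, for all sample laws.

Passing from Bayesian to minimax regret is standard (see [14]), and decomposition (11) below comes from [12], [13]. The additional step here is to replay an earlier posterior before each phase of Thompson sampling. This supplies samples whose number does not depend on their values, which avoids logarithmic factors.

*Proof:* **Step 1: reduction to a finite game.** By the Cauchy–Schwarz inequality, all costs lie in $[0,\sqrt G]$. Replace each observed coordinate by a random bit with that mean. The unknown is then a tuple $\nu$ of laws on $\{0,1\}^2$.

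Choose a finite set of tuples that approximates every tuple within total variation $T^{-2}$ at each node. Restrict $\Pi$ to a finite subset containing a $\sqrt G/T$-optimal action for each chosen tuple. Replacing a tuple by its approximation changes each cost by at most $\sqrt G\,T^{-2}$, and it changes the law of the play by at most $1/T$ in total variation. These restrictions therefore alter the total regret by $O(\sqrt G)$.

By von Neumann's minimax theorem, it now suffices to bound the Bayesian regret for an arbitrary prior on the finite set. Let $\pi^*$ be the best remaining action for $\nu$.

**Step 2: the strategy.** Let $\mathcal H_t$ be the history before slot $t$. Let $r_t\ge0$ be the Bayesian regret of an action drawn, with fresh randomness, from the law of $\pi^*$ given $\mathcal H_t$. This is a deterministic number, and it does not depend on when the action is played.

Epoch $i\ge0$ has two halves of $m=2^i$ slots each. In the first half, actions are drawn independently from the law of $\pi^*$ given $\mathcal H_{t_i}$. Here $t_0=0$, and for $i\ge1$ the slot $t_i$ minimizes $r_t$ over the second half of epoch $i-1$. In the second half, $\pi_t$ is drawn from the law of $\pi^*$ given $\mathcal H_t$.

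We show that the second half has total regret at most $4\sqrt{(N+1)Gm}$. The first half of the next epoch then has at most twice this regret. Slot $0$ costs at most $\sqrt G$, so summing over epochs proves the lemma.

**Step 3: decomposition.** Fix an epoch and put $\mathcal F=\mathcal H_{t_i}$. Define
$$\bar p_n=\mathbb E[p_n(\pi^*)\mid\mathcal F],\qquad\bar w_n=\mathbb E[\|w_n(\pi^*)\|_1\mid\mathcal F].$$
By (10) and Cauchy–Schwarz, $\sum_n\bar w_n^2/\bar p_n\le G$.

Read the samples of node $n$ in this epoch from a fresh i.i.d. sequence. Let $\hat\theta_n(h)$ be the mean of its first $h$ entries, with $\hat\theta_n(0)=0$, and let $d_n(h)=\|\hat\theta_n(h)-\theta_n\|_\infty$. Let $h_{t,n}$ be the number of entries read before slot $t$. Let $H_n$ and $H_n'$ be the numbers read in the two halves.

Given $\mathcal F$, the count $H_n$ is binomial with parameters $(m,\bar p_n)$, and it is independent of $\nu$ and of the sequences. This fact and the tower property give, respectively,
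$$\mathbb E\Big[\frac1{H_n+1}\,\Big|\,\mathcal F\Big]\le\min\Big\{1,\frac1{m\bar p_n}\Big\},\qquad\mathbb E[H_n'\mid\mathcal F]=m\bar p_n.$$

In the second half, $\pi_t$ and $\pi^*$ have the same law given $\mathcal H_t$. Their costs under the estimates $\hat\theta_n(h_{t,n})$ therefore have equal expectations, and
$$r_t\le\sum_n\mathbb E\big[\|w_n(\pi^*)\|_1d_n(h_{t,n})\big]+\sum_n\mathbb E\big[\|w_n(\pi_t)\|_1d_n(h_{t,n})\big].\tag{11}$$

**Step 4: the first sum.** Given $\nu$, sample means form a reverse martingale. Doob's $L^2$ inequality gives $\mathbb E[\sup_{h\ge H}d_n(h)^2\mid\nu]\le4/(H+1)$ for every fixed $H\ge0$. Since $h_{t,n}\ge H_n$, the first sum in (11) is at most
$$\mathbb E\sum_n\frac{2\bar w_n}{\sqrt{m\bar p_n}}\le2\sqrt{(N+1)G/m}.$$

**Step 5: the second sum.** By Cauchy–Schwarz and (10), the total of the second sum over the half is at most
$$\sqrt{mG}\,\Big(\sum_n\mathbb E\sum_tp_n(\pi_t)\,d_n(h_{t,n})^2\Big)^{1/2}.$$
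Node $n$ is observed with probability $p_n(\pi_t)$. Its term therefore equals $\mathbb E\sum_{h=H_n}^{H_n+H_n'-1}d_n(h)^2$.

Put $y=1/(1+m\bar p_n)$ and use $d^2\le y+d^4/(4y)$. The mean of $h\ge1$ independent bits has fourth central moment at most $1/(4h^2)$. Hence $\mathbb E[d_n(h)^4\mid\nu]\le2/(h+1)^2$ for all $h\ge0$. Given $\mathcal F$, the term of node $n$ is thus at most
$$y\,m\bar p_n+\frac1{4y}\,\mathbb E\Big[\frac4{H_n+1}\,\Big|\,\mathcal F\Big]\le1+2=3.$$
The second half has total regret at most $(2+\sqrt3)\sqrt{(N+1)Gm}$, as required. ∎

### B. Energy and Latency of the Modified Rules

Take $k$ and $\delta$ from Section IV-A. If $\delta>1/2$, always following $\pi^\epsilon$ gives regret at most $\bar s\le2\sqrt3\,\Phi$ by (4). So assume $\delta\le1/2$, and let $\Pi$ be the set of feasible rules.

If there are no probes, then $\pi^+=\pi$ is feasible. Otherwise, the mean consumption of $\pi^+$ at node $n$ is at most
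$$(1-\delta)(b_n+s_k^-)+\delta(b_n-\epsilon)\le b_n+s_k^--\delta\epsilon\le b_n+\zeta.$$

If $k^*<K$, call a task *counted* if it is not a probe. If $k^*=K$, call it counted if $U>2^{-K}$. With $I$ the node chosen by $\pi$, put
$$w_n(\pi)\triangleq\mathbb E[(L,W);\ I=n,\ \text{task counted}].$$
Let $p(\pi)$ be the law of the node chosen by $\pi^+$.

By (4) and (5), the mean latency of $\pi^+$ is at most $\sum_n\langle w_n(\pi),\theta_n\rangle+\sqrt3\,\Phi$. The infimum of this sum over $\Pi$ is at most $D^*$. By Lemma 2 and $g(k)\le\sqrt3\,\Phi$, it remains to verify (10) with $G=C\Gamma_k$.

### C. Verification of (10)

For $j<k$, put
$$q_{nj}=\Pr\{I=n,\ 2^{-j-1}<U\le2^{-j},\ \text{task counted}\}.$$
If there are no probes, put $q_{nk}=0$. Otherwise put
$$q_{nk}=\mathbb E[S;\ I=n,\ U\le2^{-k}]/M_k.$$
The accessible set is independent of the size. Hence $q_{nk}$ is the probability that a probe occurs and goes to node $n$, given that $\pi^\epsilon$ is not followed.

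Let $q_n=\sum_jq_{nj}$. Tasks with $U>2^{-j-1}$ have size at most $M_{j+1}\le2M_j$. Therefore
$$\sum_nq_{nj}\le2^{-j},\qquad p_n(\pi)\ge q_n/2,\qquad\|w_n(\pi)\|_1\le2\sum_jM_jq_{nj}.$$

Let $J$ be the set of indices summed in $\Gamma_k$. By Cauchy–Schwarz,
$$\sum_n\frac1{q_n}\Big(\sum_{j\in J}M_jq_{nj}\Big)^2\le\sum_{j\in J}M_j^22^{-j}=\Gamma_k.$$
Every other index has $a_j\le\Gamma_k/N$. Splitting into two geometric series at $2^{-j}=q_n$ gives
$$\sum_{j\notin J}M_jq_{nj}\le\sqrt{\frac{\Gamma_k}N}\sum_{j\ge0}2^{j/2}\min\{q_n,2^{-j}\}\le7\sqrt{\frac{\Gamma_kq_n}N}.$$
Combining these bounds, the left side of (10) is at most $16\big(1+49(N+1)/N\big)\Gamma_k\le1100\,\Gamma_k$. ∎

## Appendix C: Proof of Theorem 3

Make all nodes accessible and all energy prices zero. The queues then stay empty, and $V$ does not affect decisions.

Tasks with $U\le2^{-k}$ have $L=W$, and all other tasks have $L=8W$. Node $0$ has unit processing latency $1$. Every fog node has unit transmission latency $1/4$. Its processing latency is as in Lemma 1, with $\phi=1/2$ and $\Delta=\sqrt{\tau2^k}/64$.

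For a task with $L=8W$, the estimated local latency is at most $W$. The estimate at a fog node with at least $h_0$ samples exceeds $8W(1/4-1/8)=W$. Each fog node therefore receives at most $h_0$ such tasks. The expected number of offloaded tasks is at most
$$Nh_0+2^{-k}T\le2^{1-k}T\le N/(150\Delta^2).$$

Apply Lemma 1 to the tasks with $L=W$, for which $w=s_k^+/2$. Under $P_n$, each of them loses at least $\Delta W$ unless it goes to node $n$. Every rule is feasible, so no task has negative loss. Hence some $P_n$ has $R(T)\ge\Delta s_k^+/10=\sqrt{\tau a_k}/640$. ∎

## Appendix D: Proof of Theorem 4

### A. Drift Bound

We follow the drift-plus-penalty argument of [1], [3], [4]. Let $\mathcal L(t)=\frac12\sum_nQ_n(t)^2$. Let $\hat D_t(n)\in[0,S(t)]$ be the estimated latency at node $n$, and let $\chi_t$ indicate that task $t$ is not a probe.

Probes consume at most $\zeta+\delta\epsilon$ per slot in conditional expectation at each node. Suppose a rule $\pi$ has mean consumption at most $b_n-\delta\epsilon-\beta$ at every node, for some $\beta\ge0$. Comparing the policy's choice on other tasks with the choice $I^\pi(t)$ of $\pi$ gives
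$$\mathbb E[\mathcal L(t+1)-\mathcal L(t)]+V\,\mathbb E[\chi_t\hat D_t(I(t))]\le B-\beta\sum_n\mathbb E[Q_n(t)]+V\,\mathbb E[\chi_t\hat D_t(I^\pi(t))].\tag{12}$$

Taking $\pi=\pi^\epsilon$ and $\beta=\epsilon/2$, and summing over $t$, gives the backlog bound. It also gives $\mathbb E[\mathcal L(t)]\le(B+V\bar s)t$, so $\mathbb E[Q_n(t)]/t\to0$. The energy claim follows from $\sum_{s<t}E_n(s)\le(b_n+\zeta)t+Q_n(t)$.

### B. Upper Bound on the Regret

Let $\pi$ follow $\pi^\epsilon$ with probability $\delta$, and otherwise an arbitrary feasible rule. Then (12) holds with $\beta=0$.

By Hoeffding's inequality and a union bound, all empirical means lie within their paddings at time $t\ge1$, except with probability $\min\{1,4(N+1)/t^2\}$. This event is independent of $S(t)$. Its failures therefore add at most $C\bar s\sqrt N/T\le C\Phi$ to the regret.

When the event holds, $\hat D_t(n)$ is at most the true mean latency and falls short of it by at most $CS(t)\sqrt{\log T/(h_n(t)+1)}$. Summing (12), and using (4) for the probes and the mixing, we obtain
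$$R(T)\le\frac BV+C\Phi+\frac CT\sum_{t<T}\mathbb E\Big[\chi_tS(t)\min\Big\{1,\sqrt{\frac{\log T}{h_{I(t)}(t)+1}}\Big\}\Big].\tag{13}$$

Over any set of $\ell$ slots, the sum of $(h_{I(t)}(t)+1)^{-1/2}$ is at most $2\sqrt{(N+1)\ell}$. For $j<k$, tasks with $2^{-j-1}<U\le2^{-j}$ have size at most $2M_j$ and expected number at most $2^{-j}T$. By Jensen's inequality, they contribute at most $C\sqrt{\tau a_j\log T}$ to (13).

It remains to treat tasks with $U\le2^{-k}$. If there are no probes, they contribute at most $Cs_K^+\le C\Phi$ by (5). Otherwise, let $\underline h(t)=\min_{n\in\mathcal N(t)}h_n(t)$, which is independent of the size and rank of task $t$. Every probe goes to a node attaining this minimum, so
$$\sum_{t<T}\mathbb E\frac{S(t)\mathbb 1\{U(t)\le2^{-k}\}}{\sqrt{\underline h(t)+1}}=M_k\sum_{t<T}\mathbb E\frac{1-\chi_t}{\sqrt{\underline h(t)+1}}\le2M_k\sqrt{(N+1)2^{-k}T}.$$
Since $h_{I(t)}(t)\ge\underline h(t)$, these tasks contribute at most $C\sqrt{\tau a_k\log T}$.

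Finally, $\sqrt{\tau a_j}\le g(k)\le\sqrt3\,\Phi$ for all $j\le k$, and $k+1\le C\log T$. Summing over $j$ completes the proof. ∎
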